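# A SHORT PROOF OF THE LIMIT THEOREM FOR THE KERNEL ESTIMATOR OF A PERIOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hall, Reimann and Rice considered a smooth, nonconstant periodic function observed with independent, identically distributed errors at renewal, uniform or jittered times. They showed that minimising a kernel residual sum of squares, over a shrinking neighbourhood of the true period, gives an estimator that is asymptotically Normal at rate $n^{-3/2}$. We give a short and complete proof, based on one derivative of the smoother matrix and on second moments of exponential sums. The errors need only have finite variance, and the bandwidth may be of size $n^{-a}$ for any $0<a<\frac13$. A separate argument shows that, for Normal errors and a smooth kernel, the conclusion fails when $\frac13<a<\frac25$.

**KEY WORDS AND PHRASES.** exponential sum, irregular sampling, Nadaraya-Watson estimator, period estimation, smoother matrix.

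**SHORT TITLE.** Kernel estimation of a period

## 1. INTRODUCTION

To find the period of a variable star, one can fold the brightness measurements at a trial period, pass a smooth curve through them, and record how widely they scatter about it. The trial value that gives least scatter is the estimate. No formula for the light curve is required, and observation times need not be evenly spaced.

Hall, Reimann and Rice (2000) showed that a local version of this estimator, built on a kernel smoother, converges at rate $n^{-3/2}$ and has a Normal limit. Their proof, which is given in outline, expands the kernel weights to third order and bounds the resulting terms almost surely, uniformly in phase and trial period. Those bounds rest on moments of high order and, for renewal times, on Edgeworth expansions of joint densities. Observations near the ends of the folded interval require separate treatment.

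This note gives a proof that needs none of those steps. We regard the smoother as a matrix and differentiate it once. Irregularity of the times is handled by a single inequality, obtained from a variance calculation and the Cauchy-Schwarz inequality. The errors enter through one linear form and one quadratic form, which we bound in mean at each fixed trial period. Integration then supplies the uniformity. The argument covers all cases of the original theorem, and some others.

The estimator goes back to McDonald (1986). Efficient estimation of the period of an unknown signal was studied by Golubev (1988) in white noise, and Serra (2026) gave a Bayesian treatment of that model. For irregular times, Hall and Yin (2003) considered several periods, and Genton and Hall (2007) evolving ones. Hall and Li (2006) and Lévy-Leduc, Moulines and Roueff (2008) analysed periodogram estimators, whose limiting variance is generally larger.

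Our tools are familiar ones. Moment bounds for exponential sums of renewal times appear in Lévy-Leduc *et al.* (2008, Lemma 1). Passing from such sums to quadrature errors by Cauchy-Schwarz is the idea behind the diaphony of Zinterhof (1976). Golubev (1988) controlled a supremum by integrating a derivative. The orthogonality that removes smoothing bias is known from profile likelihood and single-index models (Severini and Wong, 1992; Härdle, Hall and Ichimura, 1993). Our last step is the usual completion of a square in M-estimation; see van der Vaart (1998, Chapter 5).

## 2. MODELS AND ESTIMATOR

The data are
$$Y_i=g(X_i)+\epsilon_i,\qquad 1\le i\le n,$$
where $g$ has period $\theta_0$. Given the times $X_i$, the errors are independent copies of a fixed random variable with mean zero and variance $\sigma^2$. The times follow one of three models, in each of which $\mu$ is the limiting mean spacing.

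- (M1) $X_j=V_1+\dots+V_j$, where the $V_i$ are independent copies of a positive variable $V$ having a density and a finite fourth moment. Here $\mu=E(V)$.
- (M2) The $X_j$ are the ordered values of $n$ independent Uniform variables on $[0,ny]$. Here $\mu=y$.
- (M3) $X_j=j+U_j$, where the $U_j$ are independent and Uniform on $(-\frac12,\frac12)$. Here $\mu=1$.

Our comments on the text of Hall *et al.* refer to its technical report version. That version prints $\mu=y^{-1}$ for (M2), but its definition of $\mu$ as the mean spacing gives $y$.

Fold the data at period $\theta$, repeat them along the line, and apply the Nadaraya-Watson smoother with kernel $K$ and bandwidth $h$. The fitted value at $X_i$ is $\sum_j w_{ij}Y_j$, where
$$w_{ij}=\frac{k_{ij}}{\sum_l k_{il}},\qquad k_{ij}=\sum_{m\in\mathbb Z}K\Big(\frac{X_i-X_j-m\theta}{h}\Big). \tag{2.1}$$
Writing $W=(w_{ij})$, and $\|\cdot\|$ for Euclidean length, the residual sum of squares is
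$$S=\|(I-W)Y\|^2 .$$
As in Hall *et al.*, $\hat\theta$ minimises $S$ over an interval $|\theta-\theta_0|\le n^{b-3/2}$. Any measurable choice of minimiser will do. We shall see that, with probability tending to one, the denominators in (2.1) are positive throughout this interval. Otherwise $\hat\theta$ may be defined arbitrarily.

The result to be proved, under the conditions of Section 3, is that
$$n^{3/2}(\hat\theta-\theta_0)\to N(0,\tau^2)\ \text{ in distribution},\qquad 
\tau^2=\frac{12\,\sigma^2\theta_0^3}{\mu^2\int_0^{\theta_0}g'(u)^2\,du}. \tag{2.2}$$
The proof is guided by the following picture. A small change in $\theta$ moves the $i$th residual by about $(\theta-\theta_0)(X_i-\bar X)g'(X_i)$, so minimising $S$ resembles linear regression on that covariate. Because the factor $X_i-\bar X$ is centred, the covariate is nearly orthogonal to functions of phase. The smoothing bias and the smoothed errors are such functions, and so they drop out.

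## 3. ASYMPTOTIC NORMALITY OF $\hat\theta$

Our conditions are that (a) $K$ is a symmetric probability density with compact support and a Lipschitz derivative on the real line; (b) $h\sim Cn^{-a}$, with $C>0$, $0<a<\frac13$ and $0<b<\frac12-a$; (c) $g$ is nonconstant, has period $\theta_0$ and has a Lipschitz derivative; (d) $\sigma^2<\infty$; and (e) the times follow (M1), (M2) or (M3).

**Theorem.** *Under conditions (a)–(e), the limit (2.2) holds.*

Hall *et al.* require three continuous derivatives of $K$, two bounded derivatives of $g$, an error moment of order greater than two, $\frac14<a<\frac13$ and $0<b<\frac13-a$. In (M1) they also require all moments of $V$ and an integrable characteristic function. Their assumptions therefore imply ours. Since $a=\frac14$ and $a=\frac15$ are allowed here, undersmoothing is not needed for the limit to have zero mean. Their remarks on fixed search intervals, dependent errors and other smoothers lie outside their theorem, and we do not pursue them. Smaller bandwidths are discussed in Section 4.

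We turn to the proof. Dividing the unit of measurement of time into $\theta_0$ rescales $\hat\theta-\theta_0$ and $\tau$ by the same factor. So we may take $\theta_0=1$, provided (M3) is read as $X_j=\mu(j+U_j)$. By rescaling $K$ and $h$ we may suppose that $K$ vanishes outside $[-1,1]$.

Write $\theta=1+n^{-3/2}t$, so that the search interval is $|t|\le t_n$, with $t_n$ a constant multiple of $n^b$. We regard $W$ and $S$ as functions of $t$, and denote differentiation in $t$ by a dot. Put
$$c_j=\frac{X_j-\bar X}{n},\qquad \gamma_p=\frac1n\sum_jc_j^p,\qquad \rho=\frac1{n^{1/2}h},\qquad \delta=\rho\,(1+|t|),\qquad \lambda=\frac{\rho}{h^{1/2}} .$$
Thus $\gamma_0=1$, $\gamma_1=0$ and $\lambda=(nh^3)^{-1/2}$. By (b), there is $\eta>0$ such that $h^{1/2}+\delta+\lambda=O(n^{-\eta})$ uniformly in $|t|\le t_n$.

*Step 1: the observation times.* Let $z_j=X_j/n$. In each model $\max_jz_j=O_p(1)$, and $n^{-1}\sum_jz_j^p\to\mu^p/(p+1)$ in probability by the law of large numbers. Hence $\max_j|c_j|=O_p(1)$, and $\gamma_2\to\mu^2/12$ in probability. We show that there is $L_n=O_p(1)$, depending on the data only through the times, such that
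$$\Big|\sum_jc_j^p\Big\{f(X_j)-\int_0^1f\Big\}\Big|\le L_n\Big\{\frac nh\int_0^1(f^2+h^2f'^2)\Big\}^{1/2},\qquad p=0,1,2, \tag{3.1}$$
simultaneously for all Lipschitz functions $f$ of period 1.

Put $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $s_{p\nu}=\sum_jz_j^p\,e(\nu X_j)$. We first check that $E|s_{p\nu}|^2=O(n)$, uniformly in integers $\nu\ne0$.

Under (M3), and under (M2) once the ordering is ignored, the summands are independent and bounded, so the variance is $O(n)$. The mean is $\mu^{-1}\int(x/n)^pe(\nu x)\,dx$, taken over $[\frac12\mu,(n+\frac12)\mu]$ or $[0,n\mu]$ respectively. Integration by parts shows this to be $O(1)$.

Under (M1) we have $E(X_j-\mu j)^4=O(n^2)$, so replacing each $z_j^p$ by $(\mu j/n)^p$ changes $s_{p\nu}$ by $O(n^{1/2})$ in $L^2$. The new sum has mean square at most
$$\mu^{2p}\sum_{j,l}q^{|j-l|},\qquad q=\sup_{\nu\ne0}|E\,e(\nu V)|.$$
Since $V$ has a density, each term in the supremum is less than 1, and the terms tend to zero by the Riemann-Lebesgue lemma. So $q<1$, and the bound is $O(n)$.

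Now expand $f$ in its absolutely convergent Fourier series $\sum_\nu f_\nu e(\nu x)$. By Cauchy-Schwarz and Parseval's identity,
$$\Big|\sum_jz_j^p\Big\{f(X_j)-\int_0^1f\Big\}\Big|^2=\Big|\sum_{\nu\ne0}f_\nu s_{p\nu}\Big|^2\le\int_0^1(f^2+h^2f'^2)\ \sum_{\nu\ne0}\frac{|s_{p\nu}|^2}{1+4\pi^2\nu^2h^2}.$$
The last series does not involve $f$ and has mean $O(n/h)$. Expanding $c_j^p=(z_j-\bar z)^p$ gives (3.1).

From here on we condition on the times. We treat them as any nonrandom sequence of designs for which $L_n$ and $\max_j|c_j|$ are bounded and $\gamma_2\to\mu^2/12$. Convergence along every such sequence implies that the conditional distribution functions converge uniformly on sets of designs having probability arbitrarily close to 1, which suffices. All $O$-terms below are uniform in indices, in $x$, and in $|t|\le t_n$.

Write $x-X_j$ as its nearest integer plus $hu_j(x)$. Let $\phi$ be Lipschitz and vanish outside $[-3,3]$. Taking $f(\cdot)=\sum_m\phi\{(x-\cdot-m)/h\}$ in (3.1) gives
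$$\frac1{nh}\sum_jc_j^p\,\phi\{u_j(x)\}=\gamma_p\int\phi+O(\rho),\qquad p=0,1,2, \tag{3.2}$$
where the constant depends on $\phi$ only through its Lipschitz constant. With $p=0$ and a trapezoidal $\phi$, this shows that only $O(nh)$ indices $j$ have $|u_j(x)|\le2$.

*Step 2: the weights.* Put $u_{ij}=u_j(X_i)$, so that $X_i-X_j=m_{ij}+hu_{ij}$ with $m_{ij}$ an integer. Call $i$ and $j$ neighbours if $|u_{ij}|\le2$. In that case $u_{ji}=-u_{ij}$. Each index has $O(nh)$ neighbours.

A nonzero term in the series at (2.1) must have $m=O(n)$, and hence $|X_i-X_j-m|\le h\{1+O(\delta)\}\le 2h$ for large $n$. So $k_{ij}$ vanishes identically unless $i$ and $j$ are neighbours, and for neighbours
$$k_{ij}=K(u_{ij}-\rho t\,m_{ij}/n),\qquad m_{ij}/n=c_i-c_j+O(h/n). \tag{3.3}$$
As $K$ and $K'$ are Lipschitz,
$$k_{ij}=K(u_{ij})+O(\delta),\qquad \dot k_{ij}=-\rho\{(c_i-c_j)K'(u_{ij})+O(\delta)\}.$$
Sum over the neighbours of $i$, using (3.2) with $\int K=1$ and $\int K'=0$. This gives $\sum_jk_{ij}=nh\{1+O(\delta)\}$ and $\sum_j\dot k_{ij}=O(nh\rho\delta)$. By the quotient rule, for neighbours,
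$$w_{ij}=\frac{K(u_{ij})+O(\delta)}{nh},\qquad \dot w_{ij}=-\rho\,\frac{(c_i-c_j)K'(u_{ij})+O(\delta)}{nh}. \tag{3.4}$$
The absolute row and column sums are therefore $O(1)$ for $W$ and $O(\rho)$ for $\dot W$. The same bounds hold for the operator norms, since an operator norm cannot exceed the largest such sum.

*Step 3: the residuals in the absence of noise.* Define vectors $r=r(t)$ and $v$ by
$$r_i=\sum_jw_{ij}\{g(X_i)-g(X_j)\},\qquad v_i=n^{-1/2}c_i\,G(X_i),$$
where $G(x)=\int K(u)\,g'(x-hu)\,du$. The function $G$ is periodic, is Lipschitz uniformly in $h$, and equals $g'+O(h)$. By (3.1) with $p=2$ and $f=g'^2$,
$$\|v\|^2\to J=\frac{\mu^2}{12}\int_0^1g'^2>0. \tag{3.5}$$

By periodicity, $g(X_i)-g(X_j)=h\psi_i(u_{ij})$, where $\psi_i(u)=\{g(X_i)-g(X_i-hu)\}/h$. The functions $\psi_i$ vanish at 0 and are uniformly Lipschitz. Symmetry of $K$ gives $\int K\psi_i=O(h)$, and integration by parts gives $\int K'\psi_i=-G(X_i)$. Substitute (3.4) into $r_i$ and $\dot r_i$, and apply (3.2) to $K\psi_i$ and $K'\psi_i$. We obtain
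$$r_i=O\{h(h+\delta)\},\qquad \dot r_i=h\rho\,\{c_iG(X_i)+O(\delta)\}.$$
Since $h\rho=n^{-1/2}$, it follows that
$$\|r\|=O\{(h+\delta)/\rho\},\qquad \|\dot r-v\|=O(\delta). \tag{3.6}$$

The orthogonality described in Section 2 takes the form
$$\|W^\top v\|=O(h+\delta),\qquad v^\top r(0)=O(h^{1/2}). \tag{3.7}$$
For the first bound, note that $G(X_i)=G(X_j)+O(h)$ for neighbours. So, by (3.4) and (3.2),
$$n^{1/2}(W^\top v)_j=\frac{G(X_j)}{nh}\sum_ic_iK(u_{ji})+O(h+\delta)=O(h+\delta).$$
For the second, $r_i(0)=B(X_i)$, where $B$ is the periodic function
$$B(x)=\frac{\sum_jK\{u_j(x)\}\{g(x)-g(X_j)\}}{\sum_jK\{u_j(x)\}}.$$
Each sum has $O(nh)$ nonzero terms. The numerator is thus $O(nh^2)$, with derivative $O(nh)$. The denominator is asymptotic to $nh$ by (3.2), with derivative $O(n)$. Hence $B=O(h)$ and $B'=O(1)$. Now (3.1), with $p=1$ and $f=GB$, gives $n^{1/2}v^\top r(0)=O\{(nh)^{1/2}\}$, as required.

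*Step 4: the derivative of $S$.* Since $(I-W)Y=r+(I-W)\epsilon$,
$$\tfrac12\dot S=r^\top\dot r+\epsilon^\top\{(I-W)^\top\dot r-\dot W^\top r\}+\epsilon^\top Q\epsilon,\qquad Q=W^\top\dot W-\dot W. \tag{3.8}$$
We take the three terms in turn.

By (3.6), $r^\top\dot r=v^\top r+O\{(1+|t|)(h+\delta)\}$. Integrating the second part of (3.6) gives $\|r-r(0)-tv\|=O(|t|\delta)$. Hence, by (3.7),
$$r^\top\dot r=t\|v\|^2+O\{(1+|t|)(h^{1/2}+\delta)\}. \tag{3.9}$$

The vector in braces in (3.8) differs from $v$ by
$$(I-W)^\top(\dot r-v)-W^\top v-\dot W^\top r.$$
This has length $O(h+\delta)$, by (3.6), (3.7) and the bounds on operator norms. The second term of (3.8) therefore differs from $v^\top\epsilon$ by $O(h+\delta)$ in $L^2$.

By (3.4), the entries of $Q$ are $O\{\rho/(nh)\}$ and its absolute row sums are $O(\rho)$. Thus $\sum_{i,j}Q_{ij}^2=O(\lambda^2)$, and
$$E\Big(\sum_{i\ne j}Q_{ij}\epsilon_i\epsilon_j\Big)^2\le2\sigma^4\sum_{i,j}Q_{ij}^2=O(\lambda^2).$$
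On the diagonal, (3.4) and (3.2) give
$$Q_{jj}=-\frac{\rho}{(nh)^2}\sum_i(c_j-c_i)(KK')(u_{ji})+O\Big(\frac{\rho\delta}{nh}\Big)=O\Big(\frac{\rho\delta}{nh}\Big),$$
because $\int KK'=0$. So $E|\sum_jQ_{jj}\epsilon_j^2|=O(\rho\delta/h)=O\{(1+|t|)\lambda^2\}$.

Collecting these bounds, and putting $t^*=-v^\top\epsilon/\|v\|^2$, we have
$$\tfrac12\dot S(t)=\|v\|^2(t-t^*)+R(t),\qquad E|R(t)|=O\{n^{-\eta}(1+|t|)\}. \tag{3.10}$$

*Step 5: conclusion.* As $\max_i|v_i|=O(n^{-1/2})$, Lindeberg's theorem and (3.5) show that $t^*$ converges in distribution to $N(0,\sigma^2/J)=N(0,\tau^2)$. In particular, $|t^*|\le t_n$ with probability tending to one. Let
$$\Gamma=\int_{-t_n}^{t_n}\frac{|R(t)|}{1+t^2}\,dt .$$
By (3.10), $E(\Gamma)=O(n^{-\eta}\log n)\to0$.

Put $\hat t=n^{3/2}(\hat\theta-1)$. Between $t^*$ and $\hat t$ we have $t^2\le2t^{*2}+2(\hat t-t^*)^2$. So when $|t^*|\le t_n$, integrating (3.10) gives
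$$0\ge S(\hat t)-S(t^*)\ge(\|v\|^2-4\Gamma)(\hat t-t^*)^2-2\Gamma(1+2t^{*2}).$$
Therefore $\hat t-t^*\to0$ in probability, and the theorem is proved. ∎

## 4. SMALLER BANDWIDTHS

Hall *et al.* remark that their range for $a$ can be extended towards $\frac12$ by taking a smoother kernel. That extension does not hold, because the quadratic form in (3.8) becomes dominant. This section plays no part in the proof above.

**Proposition.** *Assume (a), (c) and (e). Suppose that $K$ has three continuous derivatives, that the errors are Normal with $\sigma>0$, and that $h\sim Cn^{-a}$ with $C>0$, $\frac13<a<\frac25$ and $0<b<\frac12-a$. Then $n^{3/2}|\hat\theta-\theta_0|\to\infty$ in probability.*

To prove this, note that the estimates leading to (3.10) used only $h\to0$ and $\sup_t\delta\to0$. They therefore remain valid, but now $\lambda\to\infty$ and $\rho\lambda\to0$. Condition on the times as before, fix $t_0>0$, and restrict attention to $|t|\le t_0+1$, where $\delta=O(\rho)$. Put $Z=\epsilon^\top Q(0)\epsilon$. We first show that, uniformly in such $t$,
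$$E|\tfrac12\dot S(t)-Z|=o(\lambda). \tag{4.1}$$

The first two terms of (3.8) are $O(1)$ in mean. By (3.4), $Q(t)-Q(0)$ obeys the entry and row-sum bounds for $Q$ with an extra factor $\rho$. Its quadratic form in $\epsilon$ thus has standard deviation $O(\rho\lambda)$. The mean of that form is $\sigma^2\{\operatorname{tr}Q(t)-\operatorname{tr}Q(0)\}$, and
$$2\operatorname{tr}Q=\frac{d}{dt}\sum_i\Big\{\frac{F_i}{D_i^2}-\frac{2K(0)}{D_i}\Big\},\qquad D_i=\sum_jk_{ij},\quad F_i=\sum_jk_{ij}^2 .$$
Here $D_i\sim nh$ and $F_i=O(nh)$. By (3.3), for $p=1,2$, the $p$th derivatives of $D_i$ and $F_i$ equal
$$(-\rho)^p\sum_j(c_i-c_j)^p\phi^{(p)}(u_{ij})+O(nh\rho^{p+1}),$$
with $\phi=K$ and $\phi=K^2$ respectively. Since $\int\phi^{(p)}=0$, (3.2) shows these derivatives to be $O(nh\rho^{p+1})$. So $\operatorname{tr}Q$ has derivative $O(\rho^3/h)=O(\rho\lambda^2)=o(\lambda)$, which proves (4.1).

If $|\hat t|\le t_0$ and $n$ is large, then $S(\hat t\pm1)\ge S(\hat t)$, and hence
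$$|Z|\le\int_{-t_0-1}^{t_0+1}|\tfrac12\dot S(t)-Z|\,dt. \tag{4.2}$$
The right side is $o_p(\lambda)$ by (4.1). It remains to show that $Z$ is rarely this small.

For neighbours $i$ and $j$, apply (3.4) and then (3.2) with $x=X_i$ and $\phi(u)=K(u)K'(u_{ij}-u)$. At $t=0$ this gives
$$(W^\top\dot W)_{ij}=\frac{\rho}{nh}\{c_j(K*K)'(u_{ij})+O(\rho)\}.$$
So, with $H=2K-K*K$,
$$Q_{ij}+Q_{ji}=\frac{\rho}{nh}\{(c_i-c_j)H'(u_{ij})+O(\rho)\}.$$
Summing squares over neighbours and using (3.2) once more,
$$\operatorname{var}(Z)=\tfrac12\sigma^4\sum_{i,j}(Q_{ij}+Q_{ji})^2\ge\sigma^4\lambda^2\Big\{\frac{\mu^2}{12}\int H'^2+o(1)\Big\}.$$
The integral is positive, as $H$ has compact support and $\int H=1$.

Finally, $Z/\sigma^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of the symmetric part of $Q(0)$, and these are $O(\rho)=o(\lambda)$. By Lindeberg's theorem, $Z$ is asymptotically Normal after standardisation. Whatever its mean, the probability that it lies in a given interval of length $o(\lambda)$ therefore tends to zero. By (4.2), $P(|\hat t|\le t_0)\to0$ for every $t_0$. ∎
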